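# How small can a block be? Counting blocks in two-dimensional heterogeneous panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel regression with two-dimensional heterogeneity divides its $N\times T$ observations into an unknown number of blocks, each with its own coefficient vector. The existing theory requires every block to hold many more than $(NT)^{3/4}$ observations. This paper determines, up to logarithmic factors, how large the smallest block must be for the number of blocks to be estimable. The answer depends on the number $K$ of groups or cohorts, and on what is known about the errors. Let $N=T$ and $K\asymp N^{\kappa}$ with $\kappa<1$, and let the errors be i.i.d. with an unknown distribution. Then the critical size is $(NT)^{1/4+\kappa/2}$ for $\kappa\le1/2$, $(NT)^{3/8+\kappa/4}$ for $1/2\le\kappa\le5/6$, and $(NT)^{\kappa-1/4}$ for $\kappa\ge5/6$. Thus the exponent $3/4$ falls to $1/4$ when $K$ is bounded, yet it is exactly the smallest exponent that serves every $\kappa<1$. We also give the thresholds for rectangular panels, for a known error distribution, and for errors that share only their variance. They are attained by an estimator that differences out the block structure with a polynomial, and that can count blocks whose members cannot be located.

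**Keywords:** Panel data, Two-dimensional heterogeneity, Number of blocks, Small blocks, Minimax threshold.

## 1 Introduction

Latent structures let a panel regression vary across individuals and periods while using few distinct coefficients. How many distinct coefficients there are is the first thing an empirical study has to decide. The decision is hardest when one of them is rare, as when a few firms enter a crisis regime in scattered periods.

One line of research places individuals in groups (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016). Another divides time by structural breaks (Qian and Su, 2016). Okui and Wang (2021) and Lumsdaine, Okui and Wang (2023) combine the two. Groups are usually assumed to have size proportional to $N$. Mugnier (2023) allows groups of two individuals, and Nishi (2025) shows that small groups can make standard information criteria inconsistent. Even such a small group consists of entire time series, and the analysis proceeds by identifying its members.

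Wang, Yan, Ren and Xiao (2021), henceforth WYRX, allow a block to be any subset of the panel. They estimate the blocks by doubly fused least squares and select their number by a modified BIC. With a fixed number of blocks, their Condition (C2)(iv) requires the smallest block size to satisfy
$$
\mathcal A_{\min}\gg (NT)^{3/4}. \tag{1}
$$
The exponent arises from a bound on a Lindeberg sum for the estimator that already knows the partition. This gives no reason to expect it to describe what can be learned when the partition is unknown.

In this paper we ask how small a block can be and still be counted. We prove upper and lower bounds that agree up to a power of $\log(NT)$. With boundedly many groups and i.i.d. errors, about $\max(N,T)^{1/2}$ observations per block are necessary and sufficient. As the number of groups grows, the threshold passes through three phases. In a square panel the last phase ends exactly at the exponent in (1). We impose no minimum size on groups or cohorts, and two groups may differ in a single period.

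The closest statistical work concerns the detection of planted submatrices (Butucea and Ingster, 2013; Dadon, Huleihel and Bendory, 2023; Knight and Chhor, 2026). There the background is constant and the noise distribution is known. Here the background is itself an unknown block structure, and the unknown noise can imitate part of it. The second and third phases are due to this imitation. The third draws on the work of Carpentier, Delattre, Roquain and Verzelen (2021) on estimating a null mean under one-sided contamination. Other borrowed tools are credited where they appear.

Section 2 states the model and Section 3 defines the estimator. Section 4 gives the thresholds, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $n=NT$, $m=\min(N,T)$, $M=\max(N,T)$ and $\Lambda=\log n$. A *cell* is a pair $(i,t)$. A *line* is a row or a column of the panel. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Positive constants $c,C$ depend only on the fixed constants $P,\bar L,c_0,C_0$ introduced below. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over all models satisfying the stated conditions.

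## 2 The Model

We observe $(y_{it},x_{it})$, where $x_{it}\in\mathbb R^P$ has first coordinate one and
$$
y_{it}=x_{it}^{\top}\beta_{it}+\epsilon_{it},\qquad \beta_{it}=\alpha_l\ \text{ for }(i,t)\in\mathcal A_l,\quad l=1,\dots,L. \tag{2}
$$
The nonempty blocks $\mathcal A_1,\dots,\mathcal A_L$ form an unknown, nonrandom partition of the cells. Put $\mathcal A_{\min}=\min_l|\mathcal A_l|$.

Fix known constants $\bar L\ge4$ and $C_0\ge10$, and a known integer $K\le m$ that may grow with $n$. A block structure is *admissible* if

- $L\le\bar L$ and $\|\alpha_l\|\le C_0$ for all $l$;
- distinct coefficient vectors are at distance at least $1/\Lambda$;
- the $N\times T$ indicator matrix of each block has rank at most $K$.

The rank condition covers both descriptions used by WYRX. It holds for a group-cohort pattern with at most $K$ groups, because the indicator matrices then have at most $K$ distinct rows. It holds likewise for a cohort-group pattern with at most $K$ cohorts. It also holds when each block is a disjoint union of at most $K$ products of a set of individuals and a set of periods. The value $K=m$ leaves the partition unrestricted.

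We consider three assumptions on the errors, from strongest to weakest.

- **(E1)** They have a common distribution, which is known.
- **(E2)** They have a common distribution, which is unknown.
- **(E3)** They have a common variance, as in Condition (C1) of WYRX.

## 3 The Estimation Procedure

Let $d=2\bar L$. A *candidate* consists of an admissible structure $\{\mathcal A'_l,\alpha'_l:l\le L'\}$ and a vector $\mu'=(\mu'_0,\dots,\mu'_d)$ of proposed error moments. We require $\mu'_0=1$, $\mu'_1=0$ and $|\mu'_j|\le C_1$. Here $C_1$ is a constant bounding all moments up to order $d$ that Condition (C1) below permits. The residuals of the candidate are $e_{it}=y_{it}-x_{it}^{\top}\alpha'_l$ for $(i,t)\in\mathcal A'_l$.

Linear differencing cannot remove heterogeneous slopes, but a polynomial can. For a polynomial $R$ of degree at most $d$, define
$$
(\mathcal S_{\mu'}R)(v)=\sum_{j=0}^{d}\mu'_jR^{(j)}(v)/j!.
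$$
This operator is the identity plus a nilpotent operator, so it has an inverse that is polynomial in $\mu'$. If $\mu$ is the true moment vector, then $(\mathcal S_\mu R)(v)=E\,R(v+\epsilon_{it})$. Set
$$
R_x(v)=\prod_{l=1}^{L'}(v-x^{\top}\alpha'_l)^2,\qquad U_{it}=(\mathcal S_{\mu'}^{-1}R_{x_{it}})(y_{it}).
$$
For example, $U_{it}=e_{it}^2-\mu'_2$ when $L'=1$. If $\mu'=\mu$, then
$$
E\,U_{it}=E\prod_{l=1}^{L'}\{x_{it}^{\top}(\beta_{it}-\alpha'_l)\}^2. \tag{3}
$$
This is zero whenever $\beta_{it}$ appears anywhere in the candidate's list, and it is positive on an omitted block. No cell needs to be classified. Squared polynomials of this kind are classical for mixtures (Lindsay, 1989). The construction is also related to generalized principal component analysis (Vidal, Ma and Sastry, 2005) and to functional differencing (Bonhomme, 2012).

The difficulty is that the moments are unknown, and slightly wrong moments can conceal a block. To control them we use the rank condition, through the following family of matrices.

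Fix a prime $q>2\bar L$. For a nonzero $N\times T$ matrix $W$ over the field $\mathbb F_q$, let $|W|$ be its number of nonzero entries. Let $b(W)$ be the least number of nonzero entries in a set of rows that is a basis of the row space, plus the corresponding number for columns. Define
$$
w=\Lambda^8,\qquad \mathcal W=\{W\ne0:\ |W|\ge w\,b(W)\},
$$
$$
k=4\bar LKw,\qquad B=\Lambda^{d+1},\qquad \Gamma=B(\sqrt n+k\sqrt M).
$$
For an array $Z$, let $S_h(Z)$ be its sum along the line $h$, and let $S(Z)\in\mathbb R^{N+T}$ collect these sums. Put $V(Z)=\|S(Z)\|^2-2\sum_{i,t}Z_{it}^2$.

A candidate is subjected to three checks.

**Check 1.** For all $W\in\mathcal W$, all nonzero $v\in\mathbb F_q$ and all $l$,
$$
\Big\|\sum_{(i,t)\in\mathcal A'_l:\ W_{it}=v}x_{it}e_{it}\Big\|\le |W|/\Lambda^2 .
$$

**Check 2.** For all $l$, and every set $\Omega$ obtained from the panel by deleting at most $k$ lines,
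$$
\Big\|\sum_{(i,t)\in\Omega\cap\mathcal A'_l}\big(x_{it}^{\top}e_{it},\ e_{it}^2-\mu'_2,\ \dots,\ e_{it}^d-\mu'_d\big)\Big\|\le\Gamma .
$$

**Check 3.**
$$
\Big|\sum_{i,t}U_{it}\Big|\le B\sqrt n,\qquad \max_h|S_h(U)|\le B\sqrt M,\qquad V(U)\le BM\sqrt m .
$$

Under (E2), a candidate is *accepted* if it passes all three checks. Under (E1), we fix $\mu'=\mu$ and use Checks 1 and 3. Under (E3), we use Check 1 alone.

The estimator $\widehat L$ is the least number of blocks of an accepted candidate, and $\widehat\alpha_1,\dots,\widehat\alpha_{\widehat L}$ are the coefficients of one such candidate. If none is accepted, take $\widehat L=1$ and $\widehat\alpha_1=0$. Choosing the simplest model that is not rejected follows Donoho (1988).

Check 1 confines all of a candidate's classification errors to $k$ lines, although it does not reveal which lines. Its analysis adapts the sparse-basis argument that Golovnev, Regev and Weinstein (2018) devised for the minrank of random graphs. Check 2 then forces the moments to be accurate. It is a two-way form of the resilience criterion of Steinhardt, Charikar and Valiant (2018). Check 3 looks for the signal (3) with the sum, maximum and quadratic statistics familiar from sparse detection (see Baraud, 2002).

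## 4 Asymptotic Properties

### 4.1 Preliminary

We impose the following conditions.

- **(C1)** All the $x_{it}$ and $\epsilon_{it}$ are mutually independent. Moreover, $E\epsilon_{it}=0$ and $\Pr(|\epsilon_{it}|>u)\le2\exp(-u^2/C_0^2)$ for $u>0$.
- **(C2)** $\|x_{it}\|\le C_0$, and $E\prod_{j=1}^{\bar L}(x_{it}^{\top}u_j)^2\ge c_0>0$ for all unit vectors $u_1,\dots,u_{\bar L}$.
- **(C3)** The true block structure is admissible.

**REMARK 1.** The lower bound in (C2) holds when $P=1$. It also holds when the nonconstant regressors are bounded and have uniformly bounded joint densities. The distribution of $x_{it}$ may vary across cells, so it may depend on the fixed effect. The regression lines of different blocks may cross.

The thresholds for (E1), (E2) and (E3) are, respectively,
$$
s_1=\min\{K\sqrt M,\sqrt n\},\qquad
s_2=\begin{cases}K\sqrt M,& K\le m^{1/2},\\[2pt] m^{1/4}\sqrt{KM},& m^{1/2}\le K\le m^{5/6},\\[2pt] K^2\sqrt M/m,& K\ge m^{5/6},\end{cases}
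\qquad s_3=KM .
$$
Equivalently, $s_2=\sqrt M\max\{\min(K,K^{1/2}m^{1/4}),\,K^2/m\}$.

### 4.2 Asymptotic Property of the Proposed Estimator

**THEOREM 1.** *Let $j\in\{1,2,3\}$, and assume (C1)–(C3) and (E$j$). If $j=2$, assume also that $K\le m/\Lambda^9$. With high probability, both of the following hold.*

*(i) $\widehat L\le L$.*

*(ii) Every block with $|\mathcal A_l|\ge\Lambda^{6\bar L+20}s_j$ satisfies $\min_{l'}\|\widehat\alpha_{l'}-\alpha_l\|<1/(2\Lambda)$.*

*In particular, if $\mathcal A_{\min}\ge\Lambda^{6\bar L+20}s_j$, then $\widehat L=L$ with high probability, and all coefficient vectors are estimated consistently.*

Parts (i) and (ii) hold even when some blocks lie below the threshold. Such blocks may go unnoticed, but they do not prevent the others from being found.

**REMARK 2.** A block can be counted even though none of its members can be identified. Take $P=1$, $N=T$ and standard normal errors. Give each cell of the first row intercept one, independently with probability $T^{-1/4}$, and give all other cells intercept zero. Theorem 1 applies with $K=2$. Yet with high probability the posterior odds of intercept one are at most $T^{-1/4}\exp\{O(\sqrt{\log T})\}\to0$, simultaneously for all cells.

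### 4.3 Necessity of the Block Size Conditions

**THEOREM 2.** *Let $j\in\{1,2,3\}$ and $4\le K\le m$. Fix any regressor distributions satisfying (C2). If $j=1$, let the known error distribution be standard normal. Then every estimator $\widetilde L$ satisfies*
$$
\liminf_{n\to\infty}\ \sup\ \Pr(\widetilde L\ne L)\ge\tfrac12,
$$
*where the supremum is over models satisfying (C1)–(C3), (E$j$) and $\mathcal A_{\min}\ge s_j/\Lambda^4$.*

Each phase of $s_2$ corresponds to a different way of hiding a block. Suppose $N\le T$.

1. Each of about $K$ individuals can hide about $\sqrt T$ observations within the sampling error of its own time series.
2. Once $K>\sqrt N$, the total of these observations would be visible if the error distribution were known. An unknown distribution absorbs the total, so only the dispersion across individuals reveals the block.
3. The error distribution can be learned only up to a contamination of about $K/(N\sqrt T)$. A block can hide at that density inside a second block that occupies about $K$ rows. This gives $K^2\sqrt T/N$ hidden observations, which dominates when $K>N^{5/6}$.

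Substituting $N=T$ in the two theorems gives the following result.

**COROLLARY 1.** *Let $N=T$ and $4\le K\asymp N^{\kappa}$, with $0\le\kappa<1$. Consider the models with $\mathcal A_{\min}\ge(NT)^a$. Then $L$ can be estimated uniformly consistently if $a>a^*$, and cannot if $a<a^*$, where $a^*$ is as follows.*

| Errors | $0\le\kappa\le\frac12$ | $\frac12\le\kappa\le\frac56$ | $\frac56\le\kappa<1$ |
|---|---|---|---|
| (E1) known distribution | $\frac14+\frac\kappa2$ | $\frac12$ | $\frac12$ |
| (E2) unknown common distribution | $\frac14+\frac\kappa2$ | $\frac38+\frac\kappa4$ | $\kappa-\frac14$ |
| (E3) common variance only | $\frac12+\frac\kappa2$ | $\frac12+\frac\kappa2$ | $\frac12+\frac\kappa2$ |

We can now say what condition (1) achieves. Under (E2) it suffices for every panel shape and every $K\le m/\Lambda^{6\bar L+20}$, because $s_2\le K\sqrt M$ and $m\sqrt M\le n^{3/4}$. No smaller exponent has this property, since $\kappa-1/4\to3/4$ as $\kappa\to1$. Under (E3), in a square panel, (1) suffices for $\kappa<1/2$ and fails for $\kappa>1/2$.

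**REMARK 3.** Some restriction on $K$ is needed under (E2). A panel with independent random intercepts $\pm1$ has the same distribution as a homogeneous panel in which these signs belong to the errors. So when $K=m$, even $\mathcal A_{\min}\ge n/3$ does not suffice.

**REMARK 4.** It follows that no selection rule is uniformly consistent over all the structures admitted by the conditions of WYRX. This does not conflict with the existence of a local minimizer that has the correct blocks, since the data need not reveal which local minimizer it is. Stokell, Shah and Tibshirani (2021) draw the same distinction for one-dimensional fusion.

## 5 Conclusion

We have found the smallest block size at which a two-dimensional heterogeneous panel reveals its number of blocks. With few groups, a common error distribution reduces this size from about $\max(N,T)$ to its square root. Knowing that distribution brings no further polynomial gain until $K$ exceeds $\min(N,T)^{1/2}$.

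Three issues remain. The upper and lower bounds differ by a power of $\log(NT)$. Under (E2), the upper bound does not cover $m/\Lambda^9<K<m$. Finally, the estimator uses an exhaustive search and conservative cutoffs, so it establishes what is statistically possible and is not a practical algorithm.

## Appendix

Throughout, $n$ is sufficiently large.

### Two auxiliary lemmas

The first lemma combines König's theorem with the argument of Lemmas 2 and 4 of Golovnev, Regev and Weinstein (2018).

**LEMMA 1.** *(i) Every $W\in\mathcal W$ has $|W|\ge w$, and at most $\exp(2\Lambda a/w)$ members of $\mathcal W$ have $|W|=a$.*

*(ii) Let $D$ be an $N\times T$ matrix of rank at most $r$ over $\mathbb F_q$. Either its support is covered by at most $2rw$ lines, or some $W\in\mathcal W$ agrees with $D$ on the support of $W$.*

*Proof.* (i) The first claim holds because $b(W)\ge1$. If $I$ and $J$ index a row basis and a column basis, then $W_{IJ}$ is invertible and $W=W_{\cdot J}W_{IJ}^{-1}W_{I\cdot}$. List the nonzero entries of the two sparsest bases, recording position, value and which basis they belong to. The list reveals $I$ and $J$, since basis vectors are nonzero, and so it determines $W$. It has at most $a/w$ items, each with at most $2qn$ possibilities. Hence there are at most $(4qn)^{a/w}\le n^{2a/w}$ lists.

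(ii) Suppose there is no such cover. By König's theorem, $D$ has more than $2rw$ nonzero entries in distinct rows and columns. After reordering, they form the diagonal of a square submatrix. Among its nonempty principal submatrices, choose one that minimizes the ratio $\rho$ of rank to order. Then $0<\rho<1/(2w)$. Let $v$ be its order. Let $W$ equal $D$ on this submatrix and zero elsewhere.

Sort the $v$ rows by their numbers of nonzero entries, $\psi_1\le\dots\le\psi_v$. By minimality, any $j$ of these rows have rank at least $\rho j$. If a basis is selected greedily in this order, its $(i+1)$th row therefore has index at most $\lfloor i/\rho\rfloor+1$. The number of nonzero entries in the basis is at most
$$
\sum_{i=0}^{\rho v-1}\psi_{\lfloor i/\rho\rfloor+1}\le\rho\int_0^v\psi_{\lfloor u\rfloor+1}\,du=\rho|W| .
$$
The same holds for columns, so $b(W)\le2\rho|W|\le|W|/w$. ∎

**LEMMA 2.** *Let each $G_{it}$ be a polynomial in $(x_{it},\epsilon_{it})$ with bounded degree and bounded nonrandom coefficients, of degree at most $j$ in $\epsilon_{it}$. Let $F_a$ be nonrandom sets of cells, with weights $\omega_a\ge\Lambda$ satisfying $\sum_a\exp(-\omega_a)\le1$. With high probability, for all $a$,*
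$$
\Big|\sum_{F_a}(G_{it}-EG_{it})\Big|\le C\Lambda^j\sqrt{\omega_a|F_a|}.
$$

*Proof.* By (C1), $\max|\epsilon_{it}|\le\Lambda$ with high probability. Replacing $G_{it}$ by $G_{it}1\{|\epsilon_{it}|\le\Lambda\}$ changes any sum of expectations by at most $Cn\exp(-c\Lambda^2)\le1$. The truncated variables are bounded by $C\Lambda^j$. Hoeffding's inequality gives failure probability at most $2\exp(-2\omega_a)$ for the set $F_a$. These probabilities sum to at most $2/n$. ∎

### Proof of Theorem 1

#### The first step: a high-probability event

We work on the event that $\max|\epsilon_{it}|\le\Lambda$ and that statements (a)–(c) below hold.

**(a)** For all $W\in\mathcal W$, $v\ne0$ and $l$, the set $F=\{(i,t)\in\mathcal A_l:W_{it}=v\}$ satisfies
$$
\Big\|\sum_Fx_{it}\epsilon_{it}\Big\|+\Big\|\sum_F(x_{it}x_{it}^{\top}-Ex_{it}x_{it}^{\top})\Big\|\le|W|/\Lambda^2. \tag{A.1}
$$
To see this, fix $(v,l)$ and apply Lemma 2 with $j=1$ and $\omega_W=4\Lambda|W|/w$. Lemma 1(i) gives $\sum_W\exp(-\omega_W)\le n\cdot n^{-2}$. The resulting bound is $C|W|\Lambda^{-5/2}$. In particular, the truth passes Check 1.

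**(b)** Under (E2), the truth passes Check 2, and a fixed largest true block $\mathcal A$ satisfies $\sum_{\mathcal A}x_{it}x_{it}^{\top}\succeq cnI$.

For the truth, the summands in Check 2 have mean zero. Multiply them by the indicator of $\mathcal A_l$. A sum over $\Omega$ equals the total sum, minus the sums over the deleted lines, plus the sum over the cells that were deleted twice. Apply Lemma 2 to the panel and its lines with $\omega=2\Lambda$. There are at most $\exp(2k\Lambda)$ possible sets of twice-deleted cells, each of size at most $kM$, and for these take $\omega=2k\Lambda$. The combined bound is $C\Lambda^{d+1/2}(\sqrt n+k\sqrt M)\le\Gamma$.

Condition (C2) implies $Ex_{it}x_{it}^{\top}\succeq cI$. The second claim therefore follows from Lemma 2 and $|\mathcal A|\ge n/\bar L$.

**(c)** For a fixed candidate, write $\Theta_{it}=EU_{it}$ and $\zeta=U-\Theta$. Simultaneously for all candidates,
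$$
\max_{i,t}(|\zeta_{it}|+|\Theta_{it}|)\le B,\qquad\Big|\sum_{i,t}\zeta_{it}\Big|\le B\sqrt n,\qquad\max_h|S_h(\zeta)|\le B\sqrt M, \tag{A.2}
$$
$$
|V(\zeta)|\le BM\sqrt m,\qquad|\langle S(\Theta),S(\zeta)\rangle|\le B\sqrt M\,\|S(\Theta)\|. \tag{A.3}
$$
Indeed, $U_{it}=\theta^{\top}\Phi_{it}$, where $\Phi_{it}$ is a fixed finite list of monomials in $(x_{it},y_{it})$ of degree at most $d$ in $y_{it}$. Only $\theta$ depends on the candidate, and $\|\theta\|\le C$. So (A.2) follows from $\max|\epsilon_{it}|\le\Lambda$ and from Lemma 2 applied to each monomial.

Next, $V(\zeta)$ is the sum of the products of $\zeta$ over ordered pairs of distinct cells in a common line. It is a quadratic form in $\theta$. By independence, its coefficients have mean zero and variance at most $Cn(N+T)\le CmM^2$. Chebyshev's inequality gives the first bound in (A.3).

Finally, $S(\Theta)$ lies in a nonrandom subspace of bounded dimension, spanned by the line sums of the coordinates of $E\Phi$. Let $u$ be a fixed unit vector, with entries $u_i$ for rows and $\tilde u_t$ for columns. Its inner product with the line sums of a centered monomial has variance at most $C\sum_{i,t}(u_i+\tilde u_t)^2\le CM$. Chebyshev's inequality, applied along an orthonormal basis of the subspace, gives the second bound.

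Under (E1) or (E2), the truth has $\Theta=0$ by (3), so it passes Check 3. The truth is thus accepted in each of the three settings. This proves (i).

The rest of the proof is deterministic. Fix any accepted candidate. Call a true block *missed* if its coefficient is at distance at least $1/(2\Lambda)$ from every candidate coefficient. It remains to bound the size of a missed block $\mathcal A^*$.

#### The second step: all errors lie in at most $k$ lines

Both lists of coefficients are $1/\Lambda$-separated. Hence being at distance less than $1/(2\Lambda)$ defines a partial one-to-one matching between them. Give each matched candidate block the label of its true partner. Give the other candidate blocks distinct labels in $\{L+1,\dots,2\bar L\}$.

Let $z$ and $z'$ be the true and candidate label matrices, and let $D=z-z'$ modulo $q$. The rank of an integer matrix over $\mathbb F_q$ is at most its real rank, so $D$ has rank at most $2\bar LK$. Wherever $D_{it}\neq0$, the true and candidate coefficients differ by at least $1/(2\Lambda)$.

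Suppose some $W\in\mathcal W$ agrees with $D$ on the support of $W$. For some $l$ and $v\ne0$, the set $F=\{z=l,\ W=v\}$ has at least $|W|/(q\bar L)$ cells. The labels are distinct modulo $q$, so also $F=\{z'=l',\ W=v\}$, where $l'\equiv l-v$. On $F$ we have $e_{it}=\epsilon_{it}+x_{it}^{\top}(\alpha_l-\alpha'_{l'})$. By (A.1),
$$
\Big\|\sum_Fx_{it}e_{it}\Big\|\ge c|W|/\Lambda-C|W|/\Lambda^2>|W|/\Lambda^2,
$$
which contradicts Check 1.

By Lemma 1(ii), a set $H$ of at most $k$ lines therefore covers $\{z\ne z'\}$. In particular, $H$ covers $\mathcal A^*$. Hence $|\mathcal A^*|\le kM=4\bar L\Lambda^8s_3$, which settles (E3).

#### The third step: the moments are accurate

Assume (E2), so that $k/m\le4\bar L/\Lambda$. Let $\Omega$ be the panel with the lines of $H$ deleted. Let $\mathcal A$ be the largest true block from (b), with coefficient $\alpha$. Only $kM=o(n)$ cells are deleted, so $|\Omega\cap\mathcal A|\ge cn$ and $\sum_{\Omega\cap\mathcal A}x_{it}x_{it}^{\top}\succeq cnI$.

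The two partitions agree on $\Omega$. Thus both the truth and the candidate satisfy Check 2 on the same set $\Omega\cap\mathcal A$. Let $\alpha'$ be the candidate's coefficient there. Subtracting the first $P$ coordinates of the two sums gives $\|\alpha-\alpha'\|\le C\Gamma/n$. On this set, $|e_{it}^j-\epsilon_{it}^j|\le C\Lambda^{d-1}\|\alpha-\alpha'\|$ for $j\le d$. Subtracting the remaining coordinates therefore gives
$$
\|\mu'-\mu\|\le C\Lambda^{d-1}\Gamma/n .
$$

Now, under either (E1) or (E2),
$$
\Theta_{it}=E(\mathcal S_\mu\mathcal S_{\mu'}^{-1}R_{x_{it}})(x_{it}^{\top}\beta_{it})=E\,R_{x_{it}}(x_{it}^{\top}\beta_{it})+O(\|\mu'-\mu\|).
$$
The leading term is nonnegative. On $\mathcal A^*$ it is at least $c\Lambda^{-d}$ by (C2), which extends to fewer than $\bar L$ factors because $x_{it}$ is bounded. Consequently,
$$
\Theta_{it}\ge B^{-1}1\{(i,t)\in\mathcal A^*\}-\eta, \tag{A.4}
$$
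where $\eta=0$ under (E1) and $\eta=B\Gamma/n$ under (E2).

#### The fourth step: a missed block is small

Check 3 and (A.2) give
$$
\sum_{i,t}\Theta_{it}\le2B\sqrt n,\qquad\max_h|S_h(\Theta)|\le2B\sqrt M. \tag{A.5}
$$
Summing (A.4) along the lines of $H$ gives
$$
|\mathcal A^*|\le B\Big(\sum_{h\in H}S_h(\Theta)+kM\eta\Big). \tag{A.6}
$$
Under (E1), (A.4)–(A.6) yield $|\mathcal A^*|\le2B^2\min(\sqrt n,k\sqrt M)\le CB^2\Lambda^8s_1$, as required.

Under (E2), (A.4), (A.5) and $k\le m$ imply
$$
\sum_{i,t}|\Theta_{it}|\le2B\sqrt n+2\eta n\le4B\Gamma\le8B^2M\sqrt m .
$$
Expanding $V(U)$, we have
$$
\|S(\Theta)\|^2=V(U)-V(\zeta)-2\langle S(\Theta),S(\zeta)\rangle+2\sum_{i,t}(\Theta_{it}^2+2\Theta_{it}\zeta_{it}).
$$
By Check 3, (A.2) and (A.3), the right side is at most $2B\sqrt M\|S(\Theta)\|+CB^3M\sqrt m$. Therefore $\|S(\Theta)\|\le B^2m^{1/4}\sqrt M$. Together with (A.5) and the Cauchy–Schwarz inequality, this gives
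$$
\sum_{h\in H}S_h(\Theta)\le B^2\sqrt M\min(k,\ k^{1/2}m^{1/4}).
$$
The other term in (A.6) is
$$
kM\eta=B^2\sqrt M\,\big(k/\sqrt m+k^2/m\big),
$$
and $k/\sqrt m\le\min(k,k^{1/2}m^{1/4})$ because $k\le m$. Since $k=4\bar LK\Lambda^8$, we conclude that
$$
|\mathcal A^*|\le CB^3\Lambda^{16}s_2=C\Lambda^{6\bar L+19}s_2 .
$$
This proves (ii). If no block is missed, the matching of the second step shows that $\widehat L\ge L$. ∎

### Proof of Theorem 2

By transposition, assume $N\le T$. All slopes will be zero, so the regressors carry no information.

In each case we construct two priors on models. With probability tending to one, each prior produces a model satisfying the stated conditions, and the two priors produce different fixed values of $L$. It suffices to show that the total variation distance between the two distributions of the data tends to zero. The rows will be independent, so it is enough that their $\chi^2$ divergences sum to $o(1)$. The rank condition will hold because there are at most $K$ distinct rows of coefficients.

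Let $\phi_j$ be the $N(j,1)$ density, and let $f_\pi=(1-\pi)\phi_0+\pi\phi_1$. Every error below is the sum of a normal variable with variance at most two and a variable bounded by two. Such errors satisfy the tail bound in (C1). Claims about random counts follow from Chebyshev's inequality for binomial variables.

#### Case 1: (E1) or (E2), with $K\le\Lambda^2$

Use standard normal errors. Under the first prior, all intercepts are zero. Under the second, those in the first row are i.i.d. Bernoulli$(p)$ with $p=1/(\Lambda\sqrt T)$, and the rest are zero. The $\chi^2$ divergence is at most $(1+Cp^2)^T-1\to0$. With high probability, the smaller block has at least $\sqrt T/(2\Lambda)$ cells. This suffices, because $s_1,s_2\le K\sqrt T\le\Lambda^2\sqrt T$.

In Cases 2 and 3 we assume $K>\Lambda^2$ and put $\gamma=K/(4N)$.

#### Case 2: (E1), or (E2) with $K\le N^{5/6}$

Let $p=u/\sqrt T$, where $u\le1/\Lambda$ is chosen below. Under the second prior the errors are standard normal. Each row draws $\pi=p$ with probability $\gamma$, and $\pi=0$ otherwise. It then receives i.i.d. Bernoulli$(\pi)$ intercepts.

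With high probability, between $K/8$ and $K/2$ rows have $\pi=p$. For both choices of $u$ below, $Ku\sqrt T\to\infty$, so also $\mathcal A_{\min}\ge Ku\sqrt T/16$ with high probability. The density of a row is $Q=Ef_\pi^{\otimes T}$.

The first prior is a homogeneous panel with intercept $\vartheta\le1/2$ and centered error density $f_\vartheta(\cdot+\vartheta)$. Put $I_\vartheta=\int(\phi_1-\phi_0)^2/f_\vartheta\le C$, and let $\pi'$ be an independent copy of $\pi$. Then
$$
\chi^2(Q,f_\vartheta^{\otimes T})=E\{1+I_\vartheta(\pi-\vartheta)(\pi'-\vartheta)\}^T-1=\sum_{j=1}^T\binom TjI_\vartheta^j\{E(\pi-\vartheta)^j\}^2 .
$$

Under (E1), take $\vartheta=0$ and $u=\min(1,\sqrt N/K)/\Lambda$. Since $E\pi^j=\gamma p^j$, we get $N\chi^2\le CN\gamma^2u^2\to0$. Moreover, $Ku\sqrt T=s_1/\Lambda$.

Under (E2), take $\vartheta=\gamma p$ and $u=\min(1,N^{1/4}/\sqrt K)/\Lambda$. The term $j=1$ vanishes, and $|E(\pi-\vartheta)^j|\le2\gamma p^j$. Hence $N\chi^2\le CN\gamma^2u^4\to0$. Moreover, $Ku\sqrt T=s_2/\Lambda$.

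#### Case 3: (E2) with $K>N^{5/6}$

Set
$$
p=T^{-1/2},\qquad J=\lceil\Lambda\rceil,\qquad\eta=\frac{\gamma p}{8J^2},\qquad r=\lfloor K/4\rfloor .
$$
Define $f^+=(1-\eta)\phi_1+\eta\phi_2$ and $g_\pi=(1-\pi)f_\eta+\pi f^+$. At the negative value $\pi_0=-\eta/(1-2\eta)$, the coefficient of $\phi_1$ vanishes, and
$$
g_{\pi_0}=\phi_0+\pi_0\eta(\phi_2-\phi_0),\qquad|\pi_0|\le2\eta. \tag{A.7}
$$
This signed function is used only for comparison.

We match moments by duality, as in Lepski, Nemirovski and Spokoiny (1999) and Carpentier et al. (2021). For a polynomial $R$ of degree at most $J$, Markov's inequality for polynomials states that $\sup_{[0,p]}|R'|\le(2J^2/p)\sup_{[0,p]}|R|$. Applying it repeatedly in the Taylor expansion at zero gives
$$
|R(\pi_0)-R(0)|\le\{\exp(2J^2|\pi_0|/p)-1\}\sup_{[0,p]}|R|\le\gamma\sup_{[0,p]}|R| .
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[0,p]$, of total variation at most $\gamma$, such that $\int R\,d\nu=R(\pi_0)-R(0)$ for all these $R$. Taking $R=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $\gamma'\le\gamma/2$. Write $\delta_\pi$ for the point mass at $\pi$.

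*The first prior has two blocks.* The errors have the centered density $f_\eta(\cdot+\eta)$, and the intercepts are $\eta$ or $1+\eta$. The first $r$ rows have intercept $1+\eta$ throughout. Each other row draws $\pi$ from $(\delta_0+\nu^+)/(1+\gamma')$. Its cells then receive intercept $1+\eta$ independently with probability $\pi$, so each has density $g_\pi$.

*The second prior has three blocks.* The errors are standard normal, and the intercepts are $0$, $1$ or $2$. In the first $r$ rows, each cell independently has intercept $2$ with probability $\eta$, and intercept $1$ otherwise. Each other row has intercept zero throughout with probability $1/(1+\gamma')$. Otherwise it draws $\pi$ from $\nu^-/\gamma'$ and receives i.i.d. intercepts, whose probabilities are the weights of $\phi_0,\phi_1,\phi_2$ in $g_\pi$.

Under either prior, with high probability at most $K/2$ of the last $N-r$ rows use $\nu^{\pm}$. There are then at most $K/4+K/2+1\le K$ distinct rows of coefficients. The block with the lowest intercept has at least $n/4$ cells. Since $rT\eta\to\infty$, with high probability every other block has at least $rT\eta/2\ge cs_2/\Lambda^2$ cells.

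In the first $r$ rows, the cells are i.i.d. with density $f^+$ under both priors. Let $Q_0$ and $Q_1$ be the densities of any other row under the first and second priors. With $\Delta=\delta_0+\nu-\delta_{\pi_0}$,
$$
(1+\gamma')(Q_0-Q_1)=\int g_\pi^{\otimes T}\,d\Delta(\pi)+\big(g_{\pi_0}^{\otimes T}-\phi_0^{\otimes T}\big). \tag{A.8}
$$
We bound both terms in the norm $\|G\|_*^2=\int G^2/\phi_0^{\otimes T}$.

Write $g_\pi=\phi_0+h_\pi$. The function $h_\pi$ is affine in $\pi$ and integrates to zero. It satisfies $\int h_\pi^2/\phi_0\le Cp^2$ for $\pi\in[\pi_0,p]$. Expand $g_\pi^{\otimes T}$ and collect the terms with exactly $j$ factors $h_\pi$. These terms are orthogonal, so their sum has squared norm at most $\binom Tj(Cp^2)^j\le C^j/j!$. Their sum is also a polynomial of degree at most $j$ in $\pi$, so $\Delta$ annihilates it when $j\le J$. The total variation of $\Delta$ is at most $3$. Hence the first term of (A.8) has norm at most
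$$
3\sum_{j>J}(C^j/j!)^{1/2}\le1/n .
$$
By (A.7), the second term has squared norm at most $(1+C\eta^4)^T-1\le C/(T\Lambda^8)$. Finally, $Q_1\ge\phi_0^{\otimes T}/2$ and $N\le T$, so
$$
N\chi^2(Q_0,Q_1)\le2N\|Q_0-Q_1\|_*^2\le CN\big(n^{-2}+T^{-1}\Lambda^{-8}\big)\to0 .
$$

#### Case 4: (E3)

Let $\xi$ be uniform on $\{-1,1\}$. Let $\xi'$ equal $-1/2$ with probability $4/5$ and $2$ with probability $1/5$. Both have mean zero and variance one.

In the first $\lfloor K/2\rfloor$ rows, generate $y_{it}=\xi_{it}+\xi'_{it}+Z_{it}$ from independent copies, with $Z_{it}$ standard normal. The first prior treats $\xi_{it}$ as the intercept and the remainder as the error. The second treats $\xi'_{it}$ as the intercept and the remainder as the error. In all other rows, both priors use $N(0,2)$ errors, with intercept $1$ for $t\le T/2$ and $-1$ afterwards.

Every error has variance two, and the two distributions of the data are identical. There are at most $K/2+1\le K$ distinct rows of coefficients. With high probability, the first prior has $L=2$, the second has $L=4$, and every block has at least $cKT=cs_3$ cells. ∎
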